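# A SHORT PROOF OF A CORRECTED SELECTION THEOREM FOR THE ADAPTIVE LASSO IN HIGH-DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the theorems of Medeiros and Mendes (2012) on sign consistency and the oracle property of the adaptive LASSO in sparse time-series regressions. We assume their hypotheses together with two boundedness conditions that their proof uses but does not list. Both theorems then follow from two comparisons of the objective function and one moment bound, with no optimality conditions and no irrepresentable inequality. Some addition to the listed hypotheses is unavoidable: the theorems are false as printed, even for independent observations with bounded regressors. Under the printed hypotheses, we identify the further condition that is necessary and sufficient for sign consistency to hold with all admissible weights.

**Keywords:** adaptive LASSO, sign consistency, oracle property, heteroskedasticity, time series.

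## 1. INTRODUCTION

We are concerned with penalized least squares in a linear time-series regression whose candidate variables may outnumber the observations. The errors need not be Gaussian, independent or homoskedastic.

The LASSO of Tibshirani (1996) selects variables by penalizing the absolute values of the coefficients. The adaptive LASSO (adaLASSO) of Zou (2006) gives each coefficient its own weight. Medeiros and Mendes (2012), henceforth MM, state two theorems about it under assumptions labeled DGP, PARAM, WIC and REG. The first says that the adaLASSO recovers the signs of all coefficients with probability tending to one. The second says that it is asymptotically equivalent to ordinary least squares (OLS) on the relevant variables.

These statements cannot be proved exactly as printed, because both admit a counterexample. MM's proof treats the cross moments of the regressors and the variances of the scaled OLS coefficients as bounded, and their assumptions do not guarantee this. We list weak forms of these two bounds as Assumption BND. Our main contribution is a short proof of both theorems, with MM's rates, once BND is included. We also show that BND can be weakened to a single condition, which cannot be weakened further if sign consistency is to hold for all the weights that MM allow.

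The idea is to compare an arbitrary minimizer with two competitors. The first is obtained by replacing each irrelevant regressor with its fitted value on the relevant ones. This lowers the objective unless the irrelevant coefficients are already zero. The second is the OLS estimator of the true model, and this comparison gives the oracle property. The signs are then correct because the estimation error is smaller than the smallest coefficient.

The earlier proofs known to us construct a candidate and verify that it is optimal. Most solve the Karush–Kuhn–Tucker equations with the true signs and then check both the signs of the solution and the remaining inequalities (Zhao and Yu 2006, Huang et al. 2008, Wainwright 2009, Kock and Callot 2015, and MM). Others analyze a minimizer over the true model and then show that it also minimizes the full problem, at least locally (Fan and Li 2001, Uematsu and Tanaka 2026). Our proof of Theorems 1 and 2 needs no candidate, subgradient or uniqueness argument. It uses WIC only as a lower bound on the weights, and it obtains the oracle property without PARAM.

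The ingredients have precedents. The closest is the work of Tropp. The projection step is a noisy, weighted version of the argument for basis pursuit in Tropp (2004). Our Proposition 1 is a variant of the support criterion in Tropp (2006, Lemma 6), which is proved there by perturbing the restricted minimizer. The second comparison is the usual basic inequality, centered at a least squares fit as in Zou and Zhang (2009). Sign-free weighted irrepresentable conditions appear in van de Geer et al. (2010), and Zhang et al. (2008) show that good weights can replace the irrepresentable condition. Our counterexample concerns the 2012 paper only; the later article of Medeiros and Mendes (2016) has different hypotheses.

Section 2 sets out the model and a finite-sample criterion, and Section 3 states the asymptotic results. Section 4 gives the counterexample and Section 5 concludes. The appendix contains all proofs. Only its first two proofs are needed for Theorems 1 and 2.

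## 2. DEFINITION, NOTATION AND ASSUMPTIONS

The observations satisfy $y_t=\theta_0'x_t+u_t$ for $t=1,\dots,T$, or $Y=X\theta_0+U$ in matrix form. There are $n=q+m$ regressors. The first $q$ entries of $\theta_0$ are non-zero and the last $m$ are zero, and both numbers may depend on $T$. We partition $X=[X(1),X(2)]$ and all $n$-vectors accordingly. The $j$th column of $X$ is $X_j$, the Euclidean norm is $\|\cdot\|$, and "w.p.a.1" means with probability approaching one.

The adaLASSO estimator $\hat\theta$ is any minimizer over $\mathbb R^n$ of

$$Q(\theta)=\|Y-X\theta\|^2+\lambda\sum_{j=1}^n w_j|\theta_j|. \tag{1}$$

Here $\lambda>0$ and $w_j=|\theta_j^*|^{-\tau}$, where $\tau>0$ and $\theta^*$ is an initial estimate. As in MM, the initial estimate is restricted only through the assumptions on the weights. We take the weights to be finite, since an infinite weight simply deletes a variable. A minimizer exists because $Q$ is continuous and coercive.

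Write

$$Z=\frac{X'U}{\sqrt T},\qquad \hat\Omega=\frac{X'X}{T},\qquad \hat\Omega_{11}=\frac{X(1)'X(1)}{T},$$

and, for $j>q$,

$$\omega_j=\frac{X(1)'X_j}{T},\qquad \beta_j=\hat\Omega_{11}^{-1}\omega_j .$$

Thus $\beta_j$ is the coefficient vector in the regression of $X_j$ on $X(1)$. Let $\tilde\theta\in\mathbb R^q$ be the OLS estimator in the regression of $Y$ on $X(1)$, and let $e$ be its residual. Then

$$v:=\sqrt T\,[\tilde\theta-\theta_0(1)]=\hat\Omega_{11}^{-1}Z(1),\qquad \frac{X_j'e}{\sqrt T}=Z_j-\omega_j'v. \tag{2}$$

Our assumptions make $\hat\Omega_{11}$ invertible w.p.a.1, and these quantities may be defined arbitrarily when it is not. Finally, let $s_0=\operatorname{sgn}\theta_0(1)$ and $W=\operatorname{diag}(w_1,\dots,w_q)$.

The next three assumptions are taken from MM.

**Assumption (DGP).**

1. The process $(y_t,x_t',u_t)'$ is weakly stationary with mean zero.
2. $E[u_t\mid x_t]=0$.
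3. There are constants $d\ge1$ and $c_d<\infty$ with $\max_{j\le n}E|Z_j|^{2d}\le c_d$.

**Assumption (PARAM).** For a constant $\theta_*>0$, we have $\min_{i\le q}|\theta_{0i}|\ge\theta_*/q$.

**Assumption (WIC).** There are constants $0<\xi<1\wedge\tau$ and $\eta>0$ such that, w.p.a.1,

$$|\beta_j'Ws_0|\le w_j-\eta T^{\xi/2}\quad\text{for all } j>q .$$

This is the weighted irrepresentable condition. We read its inequalities as holding jointly in $j$, as MM's proof does. Our main argument needs only the immediate consequence

$$\min_{j>q}w_j\ge\eta T^{\xi/2}\quad\text{w.p.a.1}. \tag{3}$$

The following assumption is not on MM's list.

**Assumption (BND).**

1. $\max_{i\le q<j}|\hat\Omega_{ij}|=O_p(1)$.
2. $\|v\|=O_p(\sqrt q)$.

Both parts are used in MM's proof of their Theorem 1. Their estimates of the terms $B_2$ and $B_3$ bound the cross moments by a constant plus $o_p(1)$, which gives BND(1). Their estimate of $\Pr(\mathcal C)$ treats $\max_i Ev_i^2$ as bounded, which gives BND(2) by Markov's inequality.

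The core of our argument is a deterministic statement.

**Proposition 1.** *Suppose that the eigenvalues of $\hat\Omega_{11}$ are at least $\delta>0$ and that $w_i\le l$ for $i\le q$. Put $b=\lambda l\sqrt q/(\sqrt T\delta)$. If*

$$\frac{\lambda w_j}{\sqrt T}>2|Z_j-\omega_j'v|+b\|\omega_j\|\quad\text{for all } j>q, \tag{4}$$

*then every minimizer of $Q$ satisfies*

$$\hat\theta(2)=0\qquad\text{and}\qquad\sqrt T\,\|\hat\theta(1)-\tilde\theta\|\le b .$$

## 3. MAIN RESULTS

The asymptotic results require MM's conditions on the dimensions and the penalty. Set $\Lambda=\lambda T^{-(1-\xi)/2}$.

**Assumption (REG).** As $T\to\infty$, we have $\lambda,m,q\to\infty$ and the following hold.

- **R1.** $(m^{1/d}\vee q)/\Lambda\to0$ and $\lambda/\sqrt T\to0$.
- **R2.** For a positive non-increasing sequence $\delta_q$, the eigenvalues of $\hat\Omega_{11}$ are at least $\delta_q$ w.p.a.1.
- **R3.** For a positive non-decreasing sequence $l_q$, we have $\max_{i\le q}w_i\le l_q$ w.p.a.1.
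- **R4.** $b_T:=\lambda l_q\sqrt q/(\sqrt T\delta_q)\to0$.

MM's version of R4 implies ours. It contains a further term, a power of $q$, that we do not need.

**Theorem 1 (Sign Consistency).** *Assume DGP, PARAM, REG and BND, together with WIC or just (3). Then*

$$P\big(\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta_0\big)\to1 .$$

The second theorem requires no lower bound on the coefficients.

**Theorem 2 (Oracle Property).** *Assume DGP, REG and BND, together with WIC or just (3). Then $\hat\theta(2)=0$ and $\sqrt T\|\hat\theta(1)-\tilde\theta\|\le b_T$ w.p.a.1. In particular, uniformly over unit vectors $\alpha\in\mathbb R^q$,*

$$\sqrt T\,\alpha'[\hat\theta(1)-\theta_0(1)]=\sqrt T\,\alpha'[\tilde\theta-\theta_0(1)]+o_p(1).$$

**3.1. The weakest possible correction.** By the Cauchy–Schwarz inequality, BND gives $\max_{j>q}|\omega_j'v|=O_p(q)$. Under R1 it therefore implies

$$\max_{j>q}|\omega_j'v|=o_p(\Lambda). \tag{5}$$

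This condition does not involve the weights. It is exactly what the printed hypotheses lack.

**Theorem 3.** *Fix $0<\xi<1\wedge\tau$ and a positive non-decreasing sequence $l_q$. Assume DGP, PARAM, R1, R2 and R4.*

*(a) If (5) holds, the conclusions of Theorems 1 and 2 hold for all weights satisfying WIC and R3.*

*(b) If the conclusion of Theorem 1 holds for all weights satisfying WIC and R3, then (5) holds.*

In MM's worked example and corollary, $\delta_q$ is of order $1/q$. In that case it is enough for the irrelevant regressors to be normalized.

**Corollary 1.** *Assume DGP, PARAM, WIC and REG. If $\inf_q q\delta_q>0$ and $\max_{j>q}\hat\Omega_{jj}=O_p(1)$, then the conclusions of Theorems 1 and 2 hold.*

## 4. A COUNTEREXAMPLE

DGP(3) controls the inner product of the error with each regressor. It gives no comparable bound for the part of an irrelevant regressor that remains after regression on the relevant ones. That part can be concentrated on rare observations with high error variance, as in the following design.

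Let $P(K=k)=2^{-k}$ for $k\ge1$, let $\varepsilon$ be standard normal, and let $r_k,g_k$ for $k\ge1$ be uniform random signs. All these variables are independent. Put

$$a_k=2^{-k/2},\qquad f_k=g_k\big(\mathbf 1\{K=k\}+a_k\big),\qquad u=K^3\varepsilon .$$

For a given $m$, the $q=2m$ relevant regressors are

$$r_1,\ r_1+f_1,\ \dots,\ r_m,\ r_m+f_m,$$

each with coefficient one. The irrelevant regressors are $g_1,\dots,g_m$. The observations are independent copies of this model. The regressors are bounded by 3 and have variances in $[1,3]$, and the error has moments of all orders.

Take $\tau=1$, $\xi=1/2$ and $\lambda=m^2T^{1/4}$. Let $w_j=1$ for $j\le q$ and $w_j=T^{1/4}$ for $j>q$. These weights correspond to an initial estimate within $T^{-1/4}$ of $\theta_0$ in every coordinate.

**Proposition 2.** *There is a sequence $m=m_T\to\infty$ along which this design satisfies DGP, PARAM, WIC, REG and BND(1), and $2^qb_T\to0$, but*

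$$P\Big(\hat\theta_n\ne0\ \text{ and }\ \sqrt T\,|\hat\theta_q-\tilde\theta_q|>1\Big)\to1 .$$

Since $2^qb_T\to0$, the design also satisfies MM's version of R4. Hence both of their theorems fail as printed, the second with $\alpha$ equal to the $q$th coordinate vector.

## 5. CONCLUSION

Under MM's assumptions and the bounds implicit in their proof, sign consistency and the oracle property follow from one finite-sample criterion, proved by comparing the estimator with its projection and with OLS. In that setting WIC can be replaced by a lower bound on the weights of the irrelevant variables. The printed assumptions alone do not suffice. Condition (5) is the weakest addition that makes both conclusions valid for all admissible weights.

## APPENDIX A. PROOFS

Let $\Pi$ be the orthogonal projection onto the columns of $X(1)$, so that $e=(I-\Pi)Y$. For $\phi\in\mathbb R^q$, let $p(\phi)=\lambda\sum_{i\le q}w_i|\phi_i|$.

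*Proof of Proposition 1.* By the Cauchy–Schwarz inequality, $p(\phi)\le\sqrt T\,b\,\delta\|\phi\|$. In particular, $p(\beta_j)\le\sqrt T\,b\|\omega_j\|$.

Given $\theta$, define $\theta^\circ$ by

$$\theta^\circ(1)=\theta(1)+\sum_{j>q}\theta_j\beta_j,\qquad\theta^\circ(2)=0 .$$

Then $X\theta^\circ=\Pi X\theta$, so $Y-X\theta=(Y-X\theta^\circ)-(I-\Pi)X\theta$. Expanding the square and dropping $\|(I-\Pi)X\theta\|^2$ gives

$$\|Y-X\theta\|^2\ge\|Y-X\theta^\circ\|^2-2\sum_{j>q}\theta_jX_j'e. \tag{A.1}$$

With the triangle inequality for $p$, this yields

$$Q(\theta)-Q(\theta^\circ)\ge\sum_{j>q}|\theta_j|\,\big[\lambda w_j-p(\beta_j)-2|X_j'e|\big].$$

Every bracket is positive by (2) and (4). Hence every minimizer has $\hat\theta(2)=0$.

Now put $\Delta=\hat\theta(1)-\tilde\theta$. By Pythagoras' theorem, $\|Y-X\hat\theta\|^2=\|e\|^2+\|X(1)\Delta\|^2$. The inequality $Q(\hat\theta)\le Q(\tilde\theta,0)$ therefore gives

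$$T\delta\|\Delta\|^2\le\|X(1)\Delta\|^2\le p(\tilde\theta)-p(\hat\theta(1))\le p(\Delta)\le\sqrt T\,b\,\delta\|\Delta\| .$$

Thus $\sqrt T\|\Delta\|\le b$. ∎

*Proof of Theorems 1 and 2.* By DGP(3), $E\max_{j>q}|Z_j|^{2d}\le mc_d$. Markov's inequality and R1 give

$$\max_{j>q}|Z_j|=O_p(m^{1/(2d)})=o_p(\Lambda). \tag{A.2}$$

By BND, both $\max_{j>q}\|\omega_j\|$ and $\|v\|$ are $O_p(\sqrt q)$. Take $\delta=\delta_q$ and $l=l_q$, so that $b=b_T\to0$. Uniformly in $j$, the right side of (4) is at most

$$2|Z_j|+\|\omega_j\|\,(2\|v\|+b_T)=o_p(\Lambda)+O_p(q)=o_p(\Lambda).$$

By (3), the left side is at least $\eta\Lambda$ for all $j>q$ w.p.a.1. In view of R2 and R3, Proposition 1 applies w.p.a.1. This proves Theorem 2.

For Theorem 1, note that $q/\lambda\le q/\Lambda\to0$ and $l_q\ge l_1$, so

$$\frac{q^{3/2}}{\sqrt T\,\delta_q}=\frac{q\,b_T}{\lambda l_q}\to0. \tag{A.3}$$

Since $\delta_q\le\delta_1$, Theorem 2 gives, w.p.a.1,

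$$q\,\|\hat\theta(1)-\theta_0(1)\|\le\frac{q\,(b_T+\|v\|)}{\sqrt T}=O_p\Big(\frac{q^{3/2}}{\sqrt T}\Big)=o_p(1).$$

By PARAM, the first $q$ signs are correct w.p.a.1. The other coordinates are zero w.p.a.1 by Theorem 2. ∎

*Proof of Theorem 3.* The bounds (A.2) and (A.3) do not use BND. By (2), (A.2) and the identity $\sqrt T\Lambda=\lambda T^{\xi/2}$, condition (5) is equivalent to

$$\max_{j>q}|X_j'e|=o_p(\lambda T^{\xi/2}). \tag{A.4}$$

(a) Let $L$ be obtained from $Q$ by replacing $p(\theta(1))$ with $\lambda s_0'W\theta(1)$. Then $L\le Q$, and (A.1) gives

$$L(\theta)-L(\theta^\circ)\ge\sum_{j>q}|\theta_j|\,\big[\lambda w_j-\lambda|\beta_j'Ws_0|-2|X_j'e|\big].$$

By WIC and (A.4), all the brackets are positive w.p.a.1. On $\{\theta(2)=0\}$, the function $L$ is a strictly convex quadratic. So, w.p.a.1, $L$ has the unique global minimizer

$$\bar\theta(1)=\tilde\theta-\frac{\lambda}{2T}\hat\Omega_{11}^{-1}Ws_0,\qquad\bar\theta(2)=0,$$

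and $\sqrt T\|\bar\theta(1)-\tilde\theta\|\le b_T/2$. This is the weighted form of the candidate used by Zhao and Yu (2006) and Wainwright (2009).

Since $E\|Z(1)\|^2\le qc_d^{1/d}$, equation (2) and R2 give $\|v\|=O_p(\sqrt q/\delta_q)$. By (A.3), $q\|\bar\theta-\theta_0\|=o_p(1)$. By PARAM, $\bar\theta$ has the signs of $\theta_0$ w.p.a.1, and then $L(\bar\theta)=Q(\bar\theta)$. On these events, every $\theta\ne\bar\theta$ satisfies

$$Q(\theta)\ge L(\theta)>L(\bar\theta)=Q(\bar\theta).$$

Hence $\hat\theta=\bar\theta$ w.p.a.1, and both conclusions follow.

(b) Fix $\eta>0$ and choose

$$w_i=\min\Big\{l_q,\ \frac{\eta T^{\xi/2}}{1+\max_{j>q}\|\beta_j\|_1}\Big\}\quad(i\le q),\qquad w_j=2\eta T^{\xi/2}\quad(j>q).$$

Then $p(\beta_j)\le\eta\lambda T^{\xi/2}$, and WIC and R3 hold. By hypothesis, $\hat\theta(2)=0$ w.p.a.1. On that event, fix $j>q$, add $\zeta\in\mathbb R$ to $\hat\theta_j$, and subtract $\zeta\beta_j$ from $\hat\theta(1)$. The fit changes by $\zeta(I-\Pi)X_j$, so minimality gives

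$$0\le-2\zeta X_j'e+\zeta^2\|X_j\|^2+|\zeta|\,\big[\lambda w_j+p(\beta_j)\big].$$

Dividing by $|\zeta|$ and letting $\zeta\to0$ from either side, we find $2|X_j'e|\le3\eta\lambda T^{\xi/2}$ for all $j>q$. As $\eta$ is arbitrary, (A.4) follows. ∎

*Proof of Corollary 1.* By the Cauchy–Schwarz inequality, (2) and R2, w.p.a.1,

$$|\omega_j'v|^2\le\hat\Omega_{jj}\,v'\hat\Omega_{11}v\le\hat\Omega_{jj}\,\|Z(1)\|^2/\delta_q .$$

Since $\|Z(1)\|^2=O_p(q)$, the right side is $O_p(q^2)$ uniformly in $j>q$. So R1 gives (5), and Theorem 3(a) applies. ∎

*Proof of Proposition 2.* DGP(1), DGP(2), PARAM and BND(1) are immediate, and R3 holds with $l_q=1$. Given the regressors and $K_1,\dots,K_T$, each $Z_j$ is centered normal with variance at most $9T^{-1}\sum_tK_t^6$. By Jensen's inequality,

$$E|Z_j|^{2d}\le9^d\,E[K^{6d}]\,E|\varepsilon|^{2d}.$$

Thus DGP(3) holds for every $d\ge1$, uniformly in $m$ and $T$.

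We first keep $m$ fixed and let $T\to\infty$. The covariance matrix $\Omega$ of the regressors splits into blocks indexed by the triples $(r_k,r_k+f_k,g_k)$. Each block is positive definite, because $r_k$ is uncorrelated with $f_k$ and $g_k$, and these two are not proportional. The law of large numbers gives $\hat\Omega\to\Omega$ in probability.

Define $\delta_q$ as half the smallest eigenvalue of the covariance matrix of the first $q$ terms of the list $r_1,r_1+f_1,r_2,\dots$. This sequence is positive, non-increasing and at most $1/2$, and the event in R2 holds w.p.a.1. Since $\beta_j=O_p(1)$, the event in WIC also holds w.p.a.1, with $\eta=1/2$. Moreover, $b_T\to0$.

Direct calculation gives $E[f_kg_k]=a_k(1+a_k)$ and $E[f_k^2]=2a_k^2(1+a_k)$. The population projection of $g_k$ on the relevant regressors is therefore $f_k/(2a_k)$. For $k=m$ the residual is

$$\rho=g_m-\frac{f_m}{2a_m}=\frac{g_m}{2}\Big(1-\frac{\mathbf 1\{K=m\}}{a_m}\Big).$$

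Write $\rho=c'x$, where $x$ is the vector of regressors. Then $c_n=1$ and the other irrelevant coordinates of $c$ are zero. The variable $\rho$ is uncorrelated with every regressor except $g_m$, and $E[\rho g_m]=(1-a_m)/2$. By the central limit theorem, $c'Z$ converges in law to $N(0,\sigma_m^2)$, where $\sigma_m^2=E[\rho^2u^2]$. Restricting this expectation to $\{K=m\}$ gives

$$\sigma_m\ge m^3(1-a_m)/2\ge m^3/7 .$$

Put $h=\sqrt T(\hat\theta-\theta_0)$ and $\gamma=X'(Y-X\hat\theta)/\sqrt T=Z-\hat\Omega h$. Minimality in each coordinate gives $|\gamma_j|\le\lambda w_j/(2\sqrt T)$. This bound tends to zero for $j\le q$ and equals $m^2/2$ for $j>q$. Hence $h=O_p(1)$, $|c'\gamma|\le m^2/2+o(1)$, and

$$\tfrac12(1-a_m)h_n=c'\Omega h=c'Z-c'\gamma+o_p(1).$$

It follows that

$$\limsup_{T\to\infty}P(|h_n|\le2)\le P\Big(|N(0,\sigma_m^2)|\le\frac{m^2}2+1\Big)\le\frac{m^2+2}{\sqrt{2\pi}\,\sigma_m}\le\frac9m .$$

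The first $q$ rows of $\hat\Omega h=Z-\gamma$ give $h(1)-v=-\sum_{j>q}h_j\beta_j+o_p(1)$. By the population projections found above, the $q$th coordinate of this identity reads

$$\sqrt T(\hat\theta_q-\tilde\theta_q)=-\frac{h_n}{2a_m}+o_p(1).$$

If $|h_n|>2$, then $\hat\theta_n\neq0$ and $|h_n|/(2a_m)>\sqrt2$. So the event in the proposition has probability at least $1-10/m$ for all large $T$.

We now let $m$ grow. Choose $T_1<T_2<\cdots$ so that, in the model with index $m$ and for all $T\ge T_m$:

- the events in R2 and WIC have probability at least $1-1/m$;
- the event in the proposition has probability at least $1-10/m$;
- $2^qb_T\le1/m$.

Set $m_T=m$ for $T_m\le T<T_{m+1}$. Only R1 remains to be checked. Here $\Lambda=m^2$, so $(m^{1/d}\vee q)/\Lambda=2/m\to0$. Finally, $\lambda/\sqrt T\le b_T\to0$. ∎
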